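\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{setting}{Setting}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\U}{\mathcal U}
\newcommand{\ep}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\area}{\operatorname{area}}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\scri}{\mathscr I^+}
\numberwithin{equation}{section}

\begin{document}

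\title{An isoperimetric inequality for light cones and the area theorem on a causally simple spacetime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider a causally simple spacetime of dimension at least three which satisfies the null energy condition. We prove a sharp isoperimetric inequality that bounds the area lost by the past light cones of an observer inside a region in terms of the volume of that region. From this inequality and a companion estimate we deduce Hawking's area theorem without completeness of the generators and without any regularity of null infinity. It holds for the horizon of every family of observers of infinite proper time. It also holds, with no further hypothesis, for the boundary of the set of events with bounded remaining lifetime, which is the domain of a $c$-convex function, and for the boundary of the set of events whose future has finite volume. In particular, the causal regularity of null infinity can be dropped from the area theorem of Chru\'sciel, Delay, Galloway and Howard, for cross-sections by smooth acausal hypersurfaces. Finally, we bound the horizon area of an observer of infinite proper time by the volume growth of its past, with equality in de Sitter space.
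\end{abstract}

\section{Introduction}

The area theorem, due to Hawking \cite{Hawking}, asserts that cross-sections of an event horizon do not shrink towards the future. To formulate it, let $(M,g)$ be a smooth spacetime of dimension $n+1\geq 3$ which satisfies the \emph{null energy condition}
\begin{align}
\Ric(u,u)\geq 0\quad\text{for all null vectors } u. \label{NEC}
\end{align}
Let $P$ be a \emph{past set}, i.e.\ $P=I^-(P)$, and put $H:=\partial P$. A \emph{generator} of $H$ is a future-inextendible null geodesic contained in $H$. By a \emph{slice} we mean a smooth, embedded, spacelike and acausal hypersurface, which need not be closed. The \emph{area} of a subset of a slice is its $(n-1)$-dimensional Hausdorff measure for the induced Riemannian metric.

\begin{definition}\label{arealaw}
We say that $H$ \emph{obeys the area law} if a generator starts at each point of $H$ and the following holds. Let $S_1,S_2$ be disjoint slices and let $E\subseteq H\cap S_1$ be a Borel set such that all generators starting in $E$ meet $S_2$. Then the set $E'$ of points at which they do so satisfies
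\begin{align*}
\area(E)\leq \area(E').
\end{align*}
\end{definition}

For spacelike Cauchy hypersurfaces with $S_2\subseteq I^+(S_1)$, this gives $\area(H\cap S_1)\leq \area(H\cap S_2)$.

Some hypothesis on $P$ is needed, as the past cone of the origin in the half $\{t<0\}$ of Minkowski space shows. The classical argument is that converging null geodesics focus within finite affine parameter. It gives a contradiction only if these geodesics exist for long enough. Accordingly, Chru\'sciel, Delay, Galloway and Howard \cite[Theorem 1.1]{CDGH}, who gave the first proof for non-smooth horizons, work under one of three assumptions. Either the generators are complete, or $P$ is the past of null infinity $\scri$ in a globally hyperbolic conformal completion, or $M$ is globally hyperbolic and $\scri$ satisfies a causal condition called $\mathcal H$-regularity. The last two assumptions provide complete null geodesics close to $H$. These authors leave open whether a regularity condition on $\scri$ is necessary, and whether the theorem holds in the original setting of Hawking and Ellis \cite{HE}. Another proof was given by Minguzzi \cite{Min15}, and the energy condition was weakened in \cite{Lesourd}. Ketterer \cite{Ketterer} and Cavalletti, Manini and Mondino \cite{CMM} obtained area theorems by optimal transport along null hypersurfaces. All of these arguments use complete null geodesics.

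Several natural horizons are defined without any reference to null geodesics. Gibbons and Hawking \cite{GH} consider the boundary of the past of an observer, and Jacobson and Parentani \cite{JP} argue that the laws of horizon thermodynamics should apply whenever the observer has infinite proper time. M\"uller \cite{Mueller} approaches black holes through finiteness of lifetime. Garc\'ia-Heveling \cite{Garcia} defines the black hole region as the set of events whose future has finite volume.

We were led to such horizons by Lorentzian optimal transport. Metsch proved that the boundary points of the domain of a $c$-convex function form a countably $n$-rectifiable set, see \cite[Theorem 1.2]{Metsch1} for a quadratic cost and \cite[Lemma 3.1]{Metsch2} for the cost $c=-d^p$. Here $d$ is the time separation and $c=\infty$ on pairs that are not causally related. For the transport of absolutely continuous measures this set is negligible, but it has a geometric meaning. The simplest $c$-convex function for $c=-d$ is the remaining lifetime $\varphi(x)=\sup_y d(x,y)$, and in the Schwarzschild spacetime the boundary of its domain is the event horizon. One may therefore ask whether \eqref{NEC} alone forces such a boundary to obey the area law. The difficulty is that \eqref{NEC} gives no uniform control along timelike geodesics, while proper time and volume do not make the generators complete. In fact, there is a globally hyperbolic spacetime satisfying \eqref{NEC} in which all generators of the horizon of an observer of infinite proper time are incomplete (Subsection \ref{exincomplete}).

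We assume throughout that $M$ is \emph{causally simple}: there are no closed causal curves and the causal relation is closed. This includes all globally hyperbolic spacetimes, as well as anti-de Sitter space. An \emph{observer} is a piecewise smooth, future-directed timelike curve parametrized by proper time. It is \emph{eternal} if it is defined on $[0,\infty)$.

Our basic quantity is the area which the past light cone $C(q):=\partial I^-(q)$ loses, when followed to the future, inside a Borel set $W$:
\begin{align*}
\D(q,W)=\int_{C(q)\cap W}\theta^-\,d\lambda\,dA.
\end{align*}
Here $\theta^-$ is the negative part of the future expansion, see Definition \ref{loss}. Let $\omega_n$ be the volume of the unit ball of $\R^n$, and let
\begin{align*}
\Phi(A):=\omega_n\Big(\frac{A}{n\omega_n}\Big)^{\frac n{n-1}}
\end{align*}
be the volume of a Euclidean ball whose boundary has area $A$. Our first result says that every loss of area costs spacetime volume.

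\begin{theorem}\label{iso}
A causally simple spacetime of dimension $n+1\geq3$ satisfies \eqref{NEC} if and only if
\begin{align}
\int_I\Phi\big(\D(\gamma(s),W)\big)\,ds\leq \vol(W) \label{isoineq}
\end{align}
for every observer $\gamma:I\to M$ and every Borel set $W\subseteq M$. Equality is attained in Minkowski space and in de Sitter space, for sets $W$ of finite positive volume.
\end{theorem}

The only curvature input is the concavity of the area radius along a light cone, which also underlies the comparison theorems of \cite{CCM} and \cite{Grant}. The additional point is that the cones of one observer are disjoint and that proper time is exactly the parameter which turns their affine volumes into spacetime volume. Under timelike Ricci bounds, a different sharp inequality between area, time and volume was proved by Cavalletti and Mondino \cite{CM}.

By \eqref{isoineq}, an observer can spend only a bounded amount of proper time at events whose cones lose a definite amount of area in a given compact set. These events also fill only a finite volume:

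\begin{proposition}\label{weak}
Let $M$ be causally simple of dimension $n+1\geq 3$ and satisfy \eqref{NEC}. For every compact $W\subseteq M$ there is a constant $C$ such that
\begin{align*}
\vol\{q\in M\mid \D(q,W)>\ep\}\leq C\ep^{-n}\quad\text{for all }\ep>0.
\end{align*}
\end{proposition}

The following theorem is the main result of this paper. Its hypothesis says that an unlimited amount of time or volume is available outside the horizon.

\begin{theorem}\label{main}
Let $M$ be causally simple of dimension $n+1\geq3$ and satisfy \eqref{NEC}. Let $P$ be a past set such that, for every $x\in P$ and every compact $K\subseteq M\setminus\overline P$,
\begin{align}
\sup\{d(x,y)\mid y\notin J^+(K)\}=\infty\qquad\text{or}\qquad \vol\big(I^+(x)\setminus J^+(K)\big)=\infty. \label{large}
\end{align}
Then $\partial P$ obeys the area law.
\end{theorem}

\begin{corollary}\label{cases}
Let $M$ be causally simple of dimension $n+1\geq3$ and satisfy \eqref{NEC}. Then the boundary of each of the following sets obeys the area law.
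\begin{enumerate}[(i)]
\item The chronological past of an arbitrary family of eternal observers.
\item The set $I^-(\scri)\cap M$, for an arbitrary conformal completion of $M$.
\item The set $\{\varphi<\infty\}$, where
\begin{align*}
\varphi(x)=\sup\{\psi(y)+d(x,y)^p\mid y\in Y\cap J^+(x)\},
\end{align*}
$p\in(0,1]$, $Y\subseteq M$, and $\psi:Y\to\R$ is bounded above. For $Y=M$ and $\psi=0$ this is the set of events with bounded remaining lifetime.
\item The set $\{x\in M\mid \vol(I^+(x))<\infty\}$.
\end{enumerate}
\end{corollary}

In (ii), a conformal completion is a spacetime with boundary $(\overline M,\bar g)$ with interior $M$, such that $\bar g=\Omega^2g$ on $M$ for a smooth function $\Omega$ on $\overline M$ vanishing on the boundary. The set $I^-(\scri)\cap M$ consists of the points of $M$ from which a future-directed timelike curve of $\overline M$ reaches the boundary.

Part (ii) shows that, for cross-sections by slices, $\mathcal H$-regularity is not needed in \cite{CDGH}. The setting of Hawking and Ellis is covered as well, see Remark \ref{HErem}. Parts (iii) and (iv) contain no assumption on completeness or asymptotics. Thus the black hole regions defined by bounded lifetime and by finite volume obey the area law whenever the spacetime is causally simple and satisfies \eqref{NEC}. Causal simplicity cannot be weakened to stable causality (Subsection \ref{exwall}). Other recent works relate proper time to the focusing of light \cite{BGG}, \cite{MOT}. They concern incompleteness, and their timelike conclusions use curvature bounds in timelike directions.

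The isoperimetric inequality also limits how large the horizon of a single observer can become.

\begin{theorem}\label{growth}
Let $M$ be causally simple of dimension $n+1\geq3$ and satisfy \eqref{NEC}. Let $\gamma$ be an eternal observer with horizon $H=\partial I^-(\gamma)$, and let $W$ be a Borel set with $J^+(W)\subseteq W$. Then every slice $S\subseteq W$ satisfies
\begin{align}
\Phi\big(\area(H\cap S)\big)\leq\liminf_{s\to\infty}\frac{\vol\big(W\cap I^-(\gamma(s))\big)}{s}. \label{growthineq}
\end{align}
Equality is attained for a geodesic observer in de Sitter space, with $W=I^+(\gamma(0))$.
\end{theorem}

For $W=I^+(\gamma(0))$, the right hand side is the growth rate of the volume of the observer's causal diamonds. The inequality has the same form as the reverse isoperimetric inequality conjectured in \cite{CGKP} for the thermodynamic volume of stationary black holes. The volume in \eqref{growthineq} is a different one, and we make no claim about that conjecture. We also do not classify the equality cases in any of our results.
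\bigskip

The paper has the following structure. Chapter 2 collects facts on causality and light cones. Theorem \ref{iso} and Proposition \ref{weak} are proved in Chapters 3 and 4. In Chapter 5 we study how area behaves when finite unions of light cones converge to a horizon. Chapter 6 contains the proofs of Theorem \ref{main}, Corollary \ref{cases} and Theorem \ref{growth}. The examples are given in the appendix.

\section{Preliminaries}

\textbf{Until the appendix,} $(M,g)$ is a causally simple spacetime of dimension $n+1\geq3$ and signature $(-,+,\dots,+)$. We write $m:=n-1$ and fix a complete Riemannian metric $h$ on $M$.

\begin{center}\large\textbf{Causality}\end{center}

We use the standard notation $\ll$, $\leq$, $I^\pm$, $J^\pm$. For $x\ll y$, the time separation $d(x,y)\in(0,\infty]$ equals the supremum of the lengths of the observers from $x$ to $y$, and it vanishes otherwise. Causal simplicity implies strong causality \cite{BS}, and it gives $\overline{I^-(q)}=J^-(q)$. We need the following standard facts, see \cite[Chapters 10 and 14]{ONeill} and \cite{Min19}.

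\begin{enumerate}[(F1)]
\item If $x\leq y\ll z$ or $x\ll y\leq z$, then $x\ll z$. A causal curve whose endpoints are not chronologically related is, up to parametrization, an unbroken null geodesic, and none of its interior points is conjugate to an endpoint.
\item If $P$ is a past set, then $I^-(\overline P)=P$, the boundary $\partial P$ is achronal, and $I^+(\partial P)\cap\overline P=\emptyset$. If $I^+(B)\subseteq B$, then $P:=M\setminus\overline B$ is a past set with $\partial P=\partial B$ and $M\setminus\overline P=I^+(B)$.
\item The achronal subsets of a given compact set have uniformly bounded $n$-dimensional Hausdorff measure with respect to $h$. Indeed, in each of finitely many charts they are graphs with a fixed Lipschitz constant.
\item The proper time which an observer spends in a given compact set is bounded independently of the observer, and an eternal observer eventually leaves the set for good. Indeed, the set is covered by finitely many causally convex neighborhoods in which causal curves have bounded length.
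\end{enumerate}

A causal geodesic meets a slice at most once, and it does so transversally. Hence the condition of meeting a given slice at a positive parameter is open in the initial vector, and this parameter depends smoothly on the initial vector.

\begin{center}\large\textbf{Light cones}\end{center}

Let $q\in M$, let $e\in T_qM$ be a future-directed unit timelike vector, and let $\Sph$ be the unit sphere of $e^\perp$. Its measure $dv$ has total mass $n\omega_n$. For $v\in\Sph$ put
\begin{align*}
c_v(\lambda):=\exp_q(-\lambda(e+v)),\qquad
\ell(v):=\sup\{\lambda\geq0\mid c_v(\lambda)\text{ is defined and not in }I^-(q)\}.
\end{align*}
By (F1), we have $c_v(\lambda)\in C(q)$ for $\lambda<\ell(v)$, and every point of $C(q)\setminus\{q\}$ has the form $c_v(\lambda)$ with $0<\lambda\leq\ell(v)$. The supremum may be taken over rational $\lambda$, so $\ell$ is a Borel function of $(q,e,v)$.

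If $X$ is the Jacobi field of a variation of a null geodesic $c$ through null geodesics, then
\begin{align}
g(X,\dot c)\ \text{ is constant along }c, \label{const}
\end{align}
since its derivative is half the variation of $g(\dot c,\dot c)=0$. Let $Y_1,\dots,Y_m$ be the derivatives of $c_v(\lambda)$ with respect to $v$ along an orthonormal basis of $T_v\Sph$. They are orthogonal to $\dot c_v$ by \eqref{const}. We define the area element and the area radius by
\begin{align*}
\A(v,\lambda):=\sqrt{\det g(Y_i,Y_j)},\qquad \rho:=\A^{1/m}.
\end{align*}
The matrix $g(Y_i,Y_j)$ does not change if multiples of $\dot c_v$ are added to the $Y_i$. A prime will denote the derivative with respect to $\lambda$.

\begin{lemma}\label{basic}
\begin{enumerate}[(i)]
\item The map $(v,\lambda)\mapsto c_v(\lambda)$ is injective on $\{0<\lambda<\ell(v)\}$.
\item Let $S$ be a slice. On the open set of those $v$ for which $c_v$ meets $S$ at a parameter $\lambda_S(v)>0$, the map $v\mapsto c_v(\lambda_S(v))\in S$ has Jacobian $\A(v,\lambda_S(v))$.
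\item If \eqref{NEC} holds, then $\rho(v,\cdot)$ is positive and concave on $(0,\ell(v))$, and there
\begin{align*}
\rho'\leq\rho/\lambda\leq1.
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Suppose $c_v(\lambda)=c_w(\lambda_1)$. If the two directions at this point differ, we follow $c_w$ up to it and then $c_v$ a little further. By (F1) we arrive in $I^-(q)$, contradicting $\lambda<\ell(v)$. If they agree, the two curves lie on one geodesic. This geodesic has no self-intersections, so $(v,\lambda)=(w,\lambda_1)$.

(ii) The partial derivatives of the map are $Y_i+(\partial_i\lambda_S)\dot c_v$.

(iii) There are no conjugate points in $(0,\ell(v))$, so $\rho>0$. Raychaudhuri's equation reads $m\rho''=-(|\sigma|^2+\Ric(\dot c_v,\dot c_v))\rho$, where $\sigma$ is the shear. Hence $\rho$ is concave, and the inequalities follow from $\rho(0)=0$ and $\rho'(0)=1$.
\end{proof}

\begin{definition}\label{loss}
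The \emph{area loss} of $C(q)$ in a Borel set $W\subseteq M$ is
\begin{align*}
\D(q,W):=\int_{\Sph}\int_0^{\ell(v)}\mathbf 1_W(c_v(\lambda))\,\A'(v,\lambda)_+\,d\lambda\,dv\in[0,\infty].
\end{align*}
\end{definition}

Since $\lambda$ increases towards the past, $\A'>0$ means that the cone contracts towards the future.

\begin{remark}\label{liouville}
\begin{enumerate}[(a)]
\item Write the past-directed null vectors at $q$ as $k=-\lambda(e+v)$. Then $\mu_q:=\lambda^{m-1}d\lambda\,dv$ is the Lorentz invariant measure on the null cone. The quotient $\A/\lambda^m$ is the Jacobian of the map induced by $d_k\exp_q$ on $k^\perp/\R k$, so it depends only on $k$. The same then holds for $\lambda^{1-m}\A'$. Thus $\D(q,W)$ is independent of $e$. By Fubini's theorem it is a Borel function of $q$.
\item The geodesic flow preserves the symplectic volume of $TM$ and the function $g(k,k)$. It therefore preserves the induced measure on the bundle of past-directed null vectors, which is a constant multiple of $d\mu:=d\mu_q\,d\vol(q)$. This is Liouville's theorem for massless particles.
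\end{enumerate}
\end{remark}

\section{The isoperimetric inequality - Proof of Theorem \ref{iso}}

We first express spacetime volume in terms of the light cones of an observer $\gamma:I\to M$. On each smooth piece of $\gamma$ we choose a smooth orthonormal frame of $\dot\gamma^\perp$, which identifies the spheres belonging to $q=\gamma(s)$ and $e=\dot\gamma(s)$ with one sphere $\Sph$. We omit the countably many corners and put
\begin{align*}
\Psi(s,v,\lambda):=\exp_{\gamma(s)}\big(-\lambda(\dot\gamma(s)+v)\big).
\end{align*}

\begin{lemma}\label{coarea}
The map $\Psi$ has Jacobian $\A(s,v,\lambda)$ with respect to $ds\,dv\,d\lambda$ and $\vol$, and it is injective on $\{0<\lambda<\ell(s,v)\}$. Consequently, for every Borel set $W$,
\begin{align}
\int_I\int_{\Sph}\int_0^{\ell(s,v)}\mathbf 1_W(\Psi)\,\A\;d\lambda\,dv\,ds\leq\vol(W). \label{volume}
\end{align}
\end{lemma}
\begin{proof}
Let $X:=\partial_s\Psi$ and $K:=\partial_\lambda\Psi$. We have $g(K,K)=0$ and $g(K,Y_i)=0$. By \eqref{const}, evaluated at $\lambda=0$,
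\begin{align*}
g(K,X)=g(-\dot\gamma-v,\dot\gamma)=1.
\end{align*}
Expanding the Gram determinant of $(X,K,Y_1,\dots,Y_m)$ along the row and the column of $K$, we find that it equals $-\A^2$.

If $s<s'$, then $C(\gamma(s))\subseteq I^-(\gamma(s'))$, so the two cones are disjoint. Injectivity now follows from Lemma \ref{basic}(i), and \eqref{volume} from the area formula.
\end{proof}

\begin{proof}[Proof of Theorem \ref{iso}]
\textbf{Step 1: One generator.} Assume \eqref{NEC} and fix $s$ and $v$. For $\lambda\leq\ell=\ell(s,v)$ put
\begin{align*}
a(\lambda):=\int_0^\lambda\mathbf 1_W(\Psi)\,\A'_+ .
\end{align*}
Suppose that $\A'(\lambda)>0$. By the concavity of $\rho$, the function $\A$ is increasing on $[0,\lambda]$, so $a(\lambda)\leq\A(\lambda)=\rho(\lambda)^m$. Using $\A'=m\rho^{m-1}\rho'\leq m\rho^{m-1}$, we get for almost every such $\lambda$
\begin{align*}
\Big(\frac{a^{n/m}}n\Big)'=\frac1m\,a^{1/m}\,\mathbf 1_W(\Psi)\,\A'\leq\mathbf 1_W(\Psi)\,\A.
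\end{align*}
At almost every other $\lambda$ the left hand side vanishes. Hence
\begin{align}
\frac{a(\ell)^{n/m}}n\leq\int_0^\ell\mathbf 1_W(\Psi)\,\A\,d\lambda. \label{oneray}
\end{align}

\noindent\textbf{Step 2: Integration.} The integral of $a(\ell)$ over $\Sph$ is $\D(\gamma(s),W)$. Since $\Sph$ has mass $n\omega_n$, Jensen's inequality gives
\begin{align*}
\Phi\big(\D(\gamma(s),W)\big)\leq\int_{\Sph}\frac{a(\ell)^{n/m}}n\,dv .
\end{align*}
We insert \eqref{oneray}, integrate over $s$ and apply \eqref{volume}. This proves \eqref{isoineq}.

In Minkowski space and in de Sitter space we have $\ell=\infty$ and $\rho=\lambda$. For $I$ bounded and $W=\Psi(I\times\Sph\times(0,R])$, both sides of \eqref{isoineq} equal $|I|\,\omega_nR^n$.
\medskip

\noindent\textbf{Step 3: The converse.} Suppose that $\Ric(u,u)<0$ for a null vector $u$. For a unit timelike vector $e$, the mean value of $\Ric(e+v,e+v)$ over $\Sph$ is
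\begin{align*}
\overline R(e)=\frac{n+1}n\Ric(e,e)+\frac1n\operatorname{Scal}.
\end{align*}
This tends to $-\infty$ as the direction of $e$ tends to that of $u$. So there is a short geodesic observer $\gamma:[0,s_0]\to M$ with $\overline R(\dot\gamma)\leq-1$. By strong causality, $\ell(s,v)>r$ for all $s,v$ if $r>0$ is small. Take $W:=\Psi([0,s_0]\times\Sph\times(0,r])$. The Jacobi equation gives, uniformly in $s$ and $v$,
\begin{align*}
\A=\lambda^m\Big(1-\frac{\lambda^2}6\Ric(\dot\gamma+v,\dot\gamma+v)+O(\lambda^3)\Big).
\end{align*}
Since $\D(\gamma(s),W)\geq\int_\Sph\A(s,v,r)\,dv$, we obtain
\begin{align*}
\int_0^{s_0}\Phi\big(\D(\gamma(s),W)\big)\,ds&\geq\omega_nr^n\int_0^{s_0}\Big(1-\frac n{n-1}\,\frac{r^2}6\,\overline R(\dot\gamma)+O(r^3)\Big)ds,\\
\vol(W)&=\omega_nr^n\int_0^{s_0}\Big(1-\frac n{n+2}\,\frac{r^2}6\,\overline R(\dot\gamma)+O(r^3)\Big)ds.
\end{align*}
For small $r$ this violates \eqref{isoineq}.
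\end{proof}

\section{The volume estimate - Proof of Proposition \ref{weak}}

The idea is to distinguish the generators which travel a short affine distance between $W$ and the vertex from those which travel a long one. The former are controlled by Liouville's theorem. The latter have almost non-negative expansion in $W$.

\begin{proof}[Proof of Proposition \ref{weak}]
Fix $R>0$ and write $\D(q,W)=\D_1(q)+\D_2(q)$, where $\D_1$ is the part of the integral on which $\lambda|\dot c_v(\lambda)|_h\leq R$. The constants $C_0,C_1,C_2>0$ below are independent of $q$ and $R$.
\medskip

\noindent\textbf{Claim 1:} $\int_M\D_1\,d\vol\leq C_1R^m$.

\noindent\textbf{Proof of claim:} By Lemma \ref{basic}(iii) we have $\A'\leq m\lambda^{m-1}$, that is, $\A'_+\,d\lambda\,dv\leq m\,d\mu_q$. The time-one map of the geodesic flow is injective on its domain and sends $-\lambda(e+v)$ to $\lambda\dot c_v(\lambda)$. By Remark \ref{liouville}(b),
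\begin{align*}
\int_M\D_1\,d\vol\leq m\,\mu\{k\mid k\text{ is based in }W,\ |k|_h\leq R\}.
\end{align*}
The right hand side is finite because $W$ is compact, and it is homogeneous of degree $m$ in $R$.\hfill\checkmark
\medskip

\noindent\textbf{Claim 2:} $\D_2(q)\leq C_2/R$ for all $q$.

\noindent\textbf{Proof of claim:} On the domain of integration, Lemma \ref{basic}(iii) gives
\begin{align*}
\A'\leq\frac{m\A}\lambda\leq\frac mR\,\A\,|\dot c_v|_h.
\end{align*}
Choose $C_0$ with $g\leq C_0h$ on $W$, and add multiples of $\dot c_v$ to the $Y_i$ so that they become $h$-orthogonal to $\dot c_v$. Then
\begin{align*}
\A\,|\dot c_v|_h\leq C_0^{m/2}\sqrt{\det h(Y_i,Y_j)}\;|\dot c_v|_h,
\end{align*}
and the right hand side is $C_0^{m/2}$ times the $h$-Jacobian of $(v,\lambda)\mapsto c_v(\lambda)$. This map is injective and takes values in the achronal set $C(q)$. The claim follows from the area formula and (F3).\hfill\checkmark
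\medskip

Now take $R:=2C_2/\ep$. If $\D(q,W)>\ep$, then $\D_1(q)>\ep/2$ by Claim 2. By Claim 1 and Markov's inequality, the set of these $q$ has volume at most $2C_1R^m/\ep=C\ep^{-n}$.
\end{proof}

\section{Limits of light cones}

In this chapter we approximate a horizon by boundaries of finite unions of cones and prove two semicontinuity properties of the area. No energy condition is used.

\begin{definition}\label{conv}
Let $F_k\subseteq M$ be finite sets and put $Q_k:=I^-(F_k)$. We say that $(F_k)$ \emph{converges} to the past set $P$ if, for every compact set $K$, the following holds for all large $k$:
\begin{enumerate}[(a)]
\item $K\cap F_k=\emptyset$;
\item $K\subseteq Q_k$, provided that $K\subseteq P$;
\item $K\cap\overline{Q_k}=\emptyset$, provided that $K\cap\overline P=\emptyset$.
\end{enumerate}
\end{definition}

\begin{setting}
For the rest of this chapter, $(F_k)$ converges to $P$, and $H=\partial P$.
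\end{setting}

Let $\mathcal N$ be the bundle of future-directed null vectors of $h$-length one. Null geodesics starting at a given point are parametrized affinely, with initial vector in $\mathcal N$. We denote by $\G\subseteq\mathcal N$ the set of initial vectors of generators of $H$. Since $H$ is closed, so is $\G$.

We have $\overline{Q_k}=J^-(F_k)$. Hence, by (F1), every $x\in\partial Q_k\setminus F_k$ is joined to a point of $F_k$ by a future-directed null geodesic, and each such geodesic lies in $\partial Q_k$. We call these geodesics the \emph{segments} of $Q_k$.

\begin{lemma}\label{limits}
Suppose that, along a subsequence, $u_k$ is the initial vector of a segment of $Q_k$ and $u_k\to u$. Then $u\in\G$. If $\exp(tu)$ is defined, these segments extend beyond the parameter $t$ for large $k$. Moreover, a generator starts at every point of $H$.
\end{lemma}
\begin{proof}
For large $k$, the geodesics with initial vectors $u_k$ are defined on $[0,t]$ and stay in a fixed compact set. This set misses $F_k$ by (a). So the segments extend beyond $t$, and $\exp(tu_k)\in\partial Q_k$. By (b) and (c), a limit of points of $\partial Q_k$ lies neither in $P$ nor in $M\setminus\overline P$. Thus $\exp(tu)\in H$, and $u\in\G$.

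Let $x\in H$. Every short timelike curve through $x$ runs from $P$ to $M\setminus\overline P$, so it meets $\partial Q_k$ for large $k$. Hence $x$ is a limit of points of $\partial Q_k\setminus F_k$, and the first part yields a generator starting at $x$.
\end{proof}

The next lemma compares area with the measure of a projection. It rests on a cone condition, as does the proof of rectifiability in \cite{Metsch1}.

Let $S$ be a slice, $x_0\in S$, and let $u_0\in\mathcal N$ be based at $x_0$. We use Gaussian coordinates $(t,y,z)\in\R\times\R^m\times\R$ centered at $x_0$. Thus $(y,z)$ are coordinates on $S$, and $t$ is the proper time along the future-directed normal geodesics. We arrange that $g=-dt^2+|dy|^2+dz^2$ at $x_0$ and that $u_0$ is a positive multiple of $\partial_t+\partial_z$. We write $\pr(t,y,z):=y$, and $\mathcal L^m$ for the outer Lebesgue measure.

\begin{lemma}\label{chart}
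Let $\kappa>1$. There are a coordinate ball $V$ around $x_0$, an open neighborhood $\U\subseteq\mathcal N$ of $u_0$ whose base points lie in a compact subset of $V$, and $t_0,\delta_0>0$, such that $\exp(t_0u)$ is defined for all $u\in\U$ and the following holds. Given a past set $Q$, call $x\in\partial Q\cap S$ \emph{admissible} if $\exp(t_0u)\in\overline Q$ for some $u\in\U$ based at $x$. Then:
\begin{enumerate}[(i)]
\item $\mathcal L^m(\pr B)\leq\kappa\area(B)$ for every subset $B$ of a level set of $t$ in $V$.
\item $\area(B)\leq\kappa\,\mathcal L^m(\pr B)$ for every set $B$ of admissible points.
\item If $(0,y,z)$ is admissible and $0<\delta\leq\delta_0$, then $(\delta,y,z+3\delta)\in Q$ and $(\delta,y,z)\notin\overline Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $t_0$ such that the geodesic from $x_0$ to $w_0:=\exp(t_0u_0)$ lies in a convex neighborhood. On this neighborhood consider the smooth function
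\begin{align*}
f(x,w):=-g(\exp_x^{-1}w,\exp_x^{-1}w).
\end{align*}
By the Gauss lemma, its differential in $x$ at $(x_0,w_0)$ is $2t_0\,g(u_0,\cdot)=\alpha(dz-dt)$ with $\alpha>0$.

Let $0<\ep\leq1/2$. Take $V$ and a neighborhood $V'$ of $w_0$ so small that, on $V\times V'$, this differential varies by at most $\alpha\ep$, and $\exp_x^{-1}w$ is future-directed whenever it is timelike. Take $\U$ so small that its base points lie in a compact subset of $V$ and its geodesics stay in the convex neighborhood up to the parameter $t_0$, where they lie in $V'$.

Let $u\in\U$ be based at $x=(t,y,z)$ and put $w:=\exp(t_0u)$, so that $f(x,w)=0$. For $x'=(t',y',z')\in V$, the mean value theorem gives
\begin{align*}
f(x',w)\geq\alpha\big((z'-z)-(t'-t)-\ep|x'-x|\big).
\end{align*}
If $f(x',w)>0$, then $x'\ll w$. Since $I^-(\overline Q)=Q$, we conclude for every admissible $x$ that
\begin{align}
(z'-z)-(t'-t)>\ep|x'-x|\quad\Longrightarrow\quad x'\in Q. \label{cone}
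\end{align}

In particular, two admissible points satisfy $|z'-z|\leq\ep|x'-x|$, and hence $|y'-y|\geq\sqrt{1-\ep^2}\,|x'-x|$. The metrics induced on the level sets of $t$ are as close to the Euclidean one as we wish if $V$ is small. So (i) and (ii) hold for small $\ep$ and $V$. The first assertion of (iii) follows from \eqref{cone}, because $2>\sqrt{10}\,\ep$. The second follows from (F2), because $(0,y,z)\ll(\delta,y,z)$.
\end{proof}

We say that sets $E_k$ \emph{shrink to} a compact set $E$ if every neighborhood of $E$ contains $E_k$ for all large $k$.

\begin{proposition}\label{lower}
Let $S$ be a slice and let $E\subseteq H\cap S$ be compact. Then $\area(E)<\infty$. Moreover, there are slices $\Sigma_k\subseteq I^+(S)$ and compact sets $E_k\subseteq\partial Q_k\cap\Sigma_k$ which shrink to $E$ and satisfy
\begin{align*}
\area(E)\leq\liminf_{k\to\infty}\area(E_k).
\end{align*}
\end{proposition}
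\begin{proof}
\textbf{Step 1: Moving the slice.} Let $S^0$ be a relatively compact open neighborhood of $E$ in $S$, and let $S^\delta$ be its image after time $\delta$ along the future-directed normal geodesics. For small $\delta>0$ this is a smooth, embedded, spacelike hypersurface.

It is also acausal. Otherwise, there are $\delta_j\to0$ and causal curves joining distinct points $x_j,x_j'\in S^{\delta_j}$. Along a subsequence these points converge to $x,x'\in S$. The causal relation is closed, so $x\leq x'$, and thus $x=x'$. By strong causality the curves eventually lie in a Gaussian chart around $x$. There $t$ increases strictly along causal curves, contradicting $t(x_j)=t(x_j')$.
\medskip

\noindent\textbf{Step 2: Decomposing $E$.} Fix $\kappa>1$. The vectors of $\G$ based in $E$ form a compact set. We cover it by finitely many neighborhoods $\U_j$ from Lemma \ref{chart}, each with its own chart. The points of $E$ which carry a vector of $\G\cap\U_j$ form a $\sigma$-compact set. They are admissible for $Q=P$, so this set has finite area by Lemma \ref{chart}(ii). By Lemma \ref{limits} these sets cover $E$, whence $\area(E)<\infty$. By inner regularity, they contain pairwise disjoint compact sets $E^j$ with
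\begin{align*}
\area(E)\leq\kappa\sum_j\area(E^j).
\end{align*}

\noindent\textbf{Step 3: Crossing $\partial Q_k$.} In the $j$-th chart put
\begin{align*}
T^j:=\{(\delta,y,z+r)\mid(0,y,z)\in E^j,\ 0\leq r\leq3\delta\}.
\end{align*}
For small $\delta$ these are disjoint compact subsets of $S^\delta$, contained in any prescribed neighborhood of $E$. By Lemma \ref{chart}(iii), the points with $r=3\delta$ form a compact subset of $P$, and those with $r=0$ form a compact subset of $M\setminus\overline P$. By Definition \ref{conv}, for large $k$ each of the intervals making up $T^j$ meets $\partial Q_k$. Therefore $\pr(T^j\cap\partial Q_k)=\pr(E^j)$, and Lemma \ref{chart} gives
\begin{align*}
\area(E)\leq\kappa^2\sum_j\mathcal L^m(\pr E^j)\leq\kappa^3\area\Big(\partial Q_k\cap\bigcup_jT^j\Big).
\end{align*}
Letting $\kappa\to1$ and $\delta\to0$ sufficiently slowly as $k\to\infty$, we obtain $\Sigma_k$ and $E_k$.
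\end{proof}

\begin{proposition}\label{upper}
Let $S$ be a slice and let $E\subseteq H\cap S$ be a compact set such that only one generator starts at each of its points. If the sets $E_k\subseteq\partial Q_k\cap S$ shrink to $E$, then
\begin{align*}
\limsup_{k\to\infty}\area(E_k)\leq\area(E).
\end{align*}
\end{proposition}
\begin{proof}
Fix $\kappa>1$. Let $x_0\in E$, and apply Lemma \ref{chart} to the unique $u_0\in\G$ based at $x_0$. There is a neighborhood $V_0\subseteq V$ of $x_0$ such that, for large $k$, all points of $\partial Q_k\cap S\cap V_0$ are admissible for $Q_k$. If not, there would be non-admissible points converging to $x_0$ along a subsequence. By Lemma \ref{limits}, the initial vectors of their segments converge to $u_0$, and the segments eventually extend beyond $t_0$. This is a contradiction.

Let $K\subseteq V_0$ be compact. The sets $\pr(E_k\cap K)$ shrink to the compact set $\pr(E\cap K)$. By Lemma \ref{chart}(ii), the outer regularity of $\mathcal L^m$ and Lemma \ref{chart}(i),
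\begin{align}
\limsup_{k\to\infty}\area(E_k\cap K)\leq\kappa\,\mathcal L^m(\pr(E\cap K))\leq\kappa^2\area(E\cap K). \label{localupper}
\end{align}

Since $\area(E)<\infty$, we can cover $E$ by finitely many open coordinate balls $B_j$, each relatively compact in such a neighborhood $V_0$, with $\area(E\cap\partial B_j)=0$. The compact sets $K_j:=\overline{B_j}\setminus\bigcup_{i<j}B_i$ cover $E_k$ for large $k$, and $\sum_j\area(E\cap K_j)=\area(E)$. We sum \eqref{localupper} over the $K_j$ and let $\kappa\to1$.
\end{proof}

\section{The area theorem and the growth of volume}

\begin{setting}
Throughout this chapter, $M$ satisfies \eqref{NEC}.
\end{setting}

\begin{center}\large\textbf{Proof of Theorem \ref{main}}\end{center}

We first use Theorem \ref{iso} and Proposition \ref{weak} to select cones which lose almost no area.

\begin{lemma}\label{select}
Let $P$ be a non-empty past set satisfying \eqref{large}. Then there is a sequence $(F_k)$ converging to $P$ such that, for every compact set $W$,
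\begin{align}
\lim_{k\to\infty}\sum_{q\in F_k}\D(q,W)=0. \label{noloss}
\end{align}
\end{lemma}
\begin{proof}
Let $(x_i)$ be dense in $P$. Choose compact sets $W_k\subseteq M$ and $K_k\subseteq M\setminus\overline P$ which eventually contain any given compact subset of $M$ and of $M\setminus\overline P$, respectively. Put
\begin{align*}
Z_k:=W_k\cup\{q\mid\D(q,W_k)>k^{-2}\}.
\end{align*}
By Proposition \ref{weak}, $Z_k$ has finite volume. By Theorem \ref{iso}, an observer spends at most the proper time $\vol(W_k)/\Phi(k^{-2})$ in the second set. Together with (F4), this bounds the time spent in $Z_k$ independently of the observer.

By \eqref{large}, the set $I^+(x_i)\setminus J^+(K_k)$ has infinite volume or contains observers of arbitrarily large length. Here we use that an observer which ends outside $J^+(K_k)$ lies entirely outside this set. In both cases, $I^+(x_i)\setminus J^+(K_k)$ contains a point $q_{ik}\notin Z_k$. We define
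\begin{align*}
F_k:=\{q_{1k},\dots,q_{kk}\}.
\end{align*}
Then $F_k\cap W_k=\emptyset$, $J^-(F_k)\cap K_k=\emptyset$ and $\sum_{q\in F_k}\D(q,W_k)\leq1/k$. This gives (a) and (c) of Definition \ref{conv}, as well as \eqref{noloss}. Property (b) holds because the open sets $I^-(x_i)$ cover $P$, and $I^-(x_i)\subseteq Q_k$ for $k\geq i$.
\end{proof}

For a finite union of cones, the area law holds up to the area loss:

\begin{lemma}\label{finite}
Let $F$ be finite, $Q:=I^-(F)$, let $S,S'$ be slices, and let $E\subseteq(\partial Q\setminus F)\cap S$ and $W\subseteq M$ be Borel sets. Assume that every segment of $Q$ starting in $E$ meets $S'$ at an interior point of the segment and stays in $W$ until then. Then the set $E'$ of these meeting points satisfies
\begin{align*}
\area(E)\leq\area(E')+\sum_{q\in F}\D(q,W).
\end{align*}
\end{lemma}
\begin{proof}
Split $E$ into disjoint Borel sets $E_q\subseteq C(q)$, $q\in F$. Let $\Sph_q$ be the Borel set of directions $v$ at $q$ for which $c_v$ meets $E_q$. For $v\in\Sph_q$, the reverse of $c_v|_{[0,\lambda_S(v)]}$ is a segment, and $0<\lambda_{S'}(v)<\lambda_S(v)\leq\ell(v)$. The map $v\mapsto c_v(\lambda_S(v))$ takes $\Sph_q$ onto $E_q$. By Lemma \ref{basic}(ii) and Definition \ref{loss},
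\begin{align}
\area(E_q)\leq\int_{\Sph_q}\A(v,\lambda_S(v))\,dv\leq\int_{\Sph_q}\A(v,\lambda_{S'}(v))\,dv+\D(q,W). \label{onecone}
\end{align}
It remains to show that distinct pairs $(q,v)$ give distinct points of $E'$, since the integrals on the right then add up to at most $\area(E')$.

Suppose that two of our segments meet $S'$ at the same point. This point is interior to both, and $\partial Q$ is achronal, so by (F1) they have the same direction there. Hence they lie on one geodesic. It meets $S$ only once, so the segments start at the same point. The sets $E_q$ are disjoint, so the segments end at the same $q$ and coincide.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We may assume $P\neq\emptyset$ and take $(F_k)$ from Lemma \ref{select}. By Lemma \ref{limits}, a generator starts at each point of $H=\partial P$. Let $S_1,S_2,E,E'$ be as in Definition \ref{arealaw}. By Proposition \ref{lower}, area is a Radon measure on $H\cap S_1$, so it suffices to treat compact $E$.
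\medskip

\noindent\textbf{Step 1: A compact tube.} Let $\G_E$ be the compact set of vectors of $\G$ based in $E$. The geodesic of each $u\in\G_E$ meets $S_2$ at a parameter $b(u)>0$. This remains true, with $b$ continuous, on a compact neighborhood $\mathcal O$ of $\G_E$ in $\mathcal N$. Thus $E'$ and
\begin{align*}
W:=\{\exp(tu)\mid u\in\mathcal O,\ 0\leq t\leq b(u)\}
\end{align*}
are compact. Each point of $E'$ is interior to a generator. By (F1) and the achronality of $H$, only one generator starts there.
\medskip

\noindent\textbf{Step 2: Following the approximations.} Apply Proposition \ref{lower} to $E\subseteq S_1$ to get sets $E_k\subseteq\partial Q_k\cap\Sigma_k$. For large $k$ they miss $F_k$. By Lemma \ref{limits}, the sets of initial vectors of the segments starting in $E_k$ shrink to $\G_E$. For large $k$, these vectors lie in $\mathcal O$, and $F_k\cap W=\emptyset$. So each of these segments meets $S_2$ at an interior point and stays in $W$ until then. Since $b$ is continuous, the sets $E_k'\subseteq\partial Q_k\cap S_2$ of meeting points shrink to $E'$.
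\medskip

\noindent\textbf{Step 3: Conclusion.} We combine Proposition \ref{lower}, Lemma \ref{finite}, Proposition \ref{upper} and \eqref{noloss}:
\begin{align*}
\area(E)\leq\liminf_{k\to\infty}\area(E_k)\leq\limsup_{k\to\infty}\Big(\area(E_k')+\sum_{q\in F_k}\D(q,W)\Big)\leq\area(E').
\end{align*}
This is the area law.
\end{proof}

\begin{center}\large\textbf{Proof of Corollary \ref{cases}}\end{center}

\begin{proof}
In each case we verify \eqref{large} for $x\in P$ and compact $K\subseteq M\setminus\overline P$.

(i) There is an observer $\gamma$ of the family with $x\ll\gamma(s_0)$ for some $s_0$. Then $d(x,\gamma(s))\geq s-s_0$ for $s\geq s_0$. The curve $\gamma$ lies in $P$, which is disjoint from $J^+(K)$.

(ii) Let $\sigma:[0,1]\to\overline M$ be a future-directed timelike curve which starts in $M$ and first reaches the boundary at the parameter $1$. Then $|\dot\sigma|_{\bar g}\geq c>0$ and $|\Omega(\sigma(t))|\leq C(1-t)$. The $g$-length of $\sigma|_{[0,1)}$ is therefore at least $\int_0^1c/(C(1-t))\,dt=\infty$. So $I^-(\scri)\cap M$ is the past of a family of eternal observers, and (i) applies.

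(iii) The function $\varphi$ is non-increasing along future-directed causal curves. Hence $B:=\{\varphi<\infty\}$ satisfies $I^+(B)\subseteq B$, and we put $P:=M\setminus\overline B$. By (F2),
\begin{align}
J^+(K)\subseteq I^+(z_1)\cup\dots\cup I^+(z_N)\quad\text{for some }z_1,\dots,z_N\in B. \label{cover}
\end{align}
Thus there is $C\in\R$ with $\psi\leq C$ on $Y$ and $\varphi\leq C$ on $J^+(K)$.

Since $\varphi(x)=\infty$, there are observers from $x$ to points $y_j\in Y$, of lengths $L_j$, with $\psi(y_j)+L_j^p\to\infty$. Write $L_j=a_j+b_j$, where $a_j$ is the length of the initial part outside $J^+(K)$. Then $\psi(y_j)+b_j^p\leq C$. Indeed, this is clear if $b_j=0$, and otherwise the left hand side is at most the value of $\varphi$ at the point where the observer enters the closed set $J^+(K)$. As $L_j^p\leq a_j^p+b_j^p$, we get $a_j\to\infty$. This is the first alternative in \eqref{large}.

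(iv) Let $B$ be the set in question and $P:=M\setminus\overline B$. Again $I^+(B)\subseteq B$ and \eqref{cover} holds, so $J^+(K)$ has finite volume. Since $I^+(x)$ has infinite volume, the second alternative in \eqref{large} is satisfied.
\end{proof}

\begin{remark}\label{HErem}
\begin{enumerate}[(a)]
\item In cases (i) and (ii), the points $q_{ik}$ of Lemma \ref{select} can be chosen on the eternal observers by means of Theorem \ref{iso} alone. All the cones involved then lie in $P$. So in these cases it suffices to assume \eqref{NEC} on $P$, as is done in \cite{CDGH}.
\item Hawking and Ellis \cite[Section 9.2]{HE} do not assume causal simplicity. Among their hypotheses is a partial Cauchy surface $\mathcal S$ such that, for $P=I^-(\scri)\cap M$, the set $\overline P\cap J^+(\mathcal S)$ lies in the future domain of dependence $D^+(\mathcal S)$. The set $M':=D^+(\mathcal S)\setminus\mathcal S$ is open and globally hyperbolic \cite[Chapter 14]{ONeill}, and it contains $\partial P\cap I^+(\mathcal S)$. Timelike curves from $P\cap M'$ to $\scri$ stay in $M'$, and they have infinite length by the computation in (ii). Hence part (i), applied to $M'$, gives the area law for the part of the event horizon to the future of $\mathcal S$.
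\end{enumerate}
\end{remark}

\begin{center}\large\textbf{Proof of Theorem \ref{growth}}\end{center}

Here we use that a cone has lost all of its area when it arrives at its vertex.

\begin{proof}
Let $s_k\to\infty$. By (F4), the sets $F_k:=\{\gamma(s_k)\}$ converge to $I^-(\gamma)$. Let $E\subseteq H\cap S$ be compact, and take $E_k\subseteq C(\gamma(s_k))\cap\Sigma_k$ from Proposition \ref{lower}. For large $k$ the set $E_k$ does not contain the vertex. Since $\Sigma_k\subseteq I^+(S)$, the segments from $E_k$ to $\gamma(s_k)$ lie in $W$. The first inequality in \eqref{onecone}, together with $\A(v,0)=0$, gives
\begin{align*}
\area(E_k)\leq\D(\gamma(s_k),W).
\end{align*}
As $E$ and $(s_k)$ were arbitrary, it follows that
\begin{align*}
\area(H\cap S)\leq\liminf_{s\to\infty}\D(\gamma(s),W).
\end{align*}
For $s'<s$ we have $C(\gamma(s'))\subseteq I^-(\gamma(s))$. So Theorem \ref{iso}, applied to $W\cap I^-(\gamma(s))$, yields
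\begin{align*}
\int_0^s\Phi\big(\D(\gamma(s'),W)\big)\,ds'\leq\vol\big(W\cap I^-(\gamma(s))\big).
\end{align*}
Dividing by $s$ and letting $s\to\infty$ proves \eqref{growthineq}. The equality case is computed in Subsection \ref{exdS}.
\end{proof}

\section{Appendix}

\subsection{De Sitter space}\label{exdS}

Let $\gamma$ be a geodesic observer in de Sitter space of radius $R$. In the coordinates $(s,v,\lambda)$ of Chapter 3, the metric on $I^-(\gamma)$ is
\begin{align*}
g=-\Big(1-\frac{\lambda^2}{R^2}\Big)ds^2+2\,ds\,d\lambda+\lambda^2g_{\Sph}.
\end{align*}
The set $W:=I^+(\gamma(0))$ meets $I^-(\gamma)$ inside the part $\{s>0,\ \lambda<R\}$ of the static patch. Hence $\vol(W\cap I^-(\gamma(s)))\leq\omega_nR^ns$. On the other hand, a sufficiently late spacelike Cauchy hypersurface meets the horizon in a sphere of area $n\omega_nR^{n-1}$ contained in $W$. Taking for $S$ the part of this hypersurface in $W$, we get equality in \eqref{growthineq}.

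\subsection{A horizon all of whose generators are incomplete}\label{exincomplete}

On $M:=\{(u,v,y)\in\R\times\R\times\R^{n-1}\mid u<e^{-v}\}$ consider
\begin{align*}
g=-f\,du\,dv+|dy|^2,\qquad f:=e^{-v}-u,
\end{align*}
with $\partial_u+\partial_v$ future-directed. The two-dimensional factor is conformal to a past set in the Minkowski plane. It is therefore globally hyperbolic, and so is its product with Euclidean space. A causal vector $k$ satisfies $k^uk^v\geq0$, and
\begin{align*}
\Ric(k,k)=-2\,(\partial_u\partial_v\log f)\,k^uk^v=\frac{2e^{-v}}{f^2}\,k^uk^v\geq0.
\end{align*}
The curve $\gamma(v):=(-v^{-1/2},v,0)$, $v\geq1$, has speed
\begin{align*}
\sqrt{\tfrac12\,f\,v^{-3/2}}\geq\frac1{\sqrt2\,v},
\end{align*}
so it has infinite length. In the two-dimensional factor, the time separation from any point with $u<0$ to $\gamma(v)$ thus tends to infinity. It follows that $I^-(\gamma)=\{u<0\}$.

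The generators of the horizon $\{u=0\}$ are the $v$-lines. Their affine parameter is $\int f\,dv=-e^{-v}$, so all of them are future incomplete. Hence Corollary \ref{cases}(i) cannot be reduced to the case of complete generators.

\subsection{The role of causal simplicity}\label{exwall}

Remove the wall $\{x^1=0,\ x^2\leq0\}$ from Minkowski space $\R^{1+n}$. The result is flat and stably causal. Consider the eternal observer $\gamma(s)=(\sinh s,\cosh s,0,\dots,0)$. From the region $\{x^1<0,\ x^2<0\}$, a signal can reach $\gamma$ only by passing around the edge of the wall. With $r:=\sqrt{(x^1)^2+(x^2)^2}$, a point of this region lies in $I^-(\gamma(s))$ if and only if
\begin{align*}
x^0<\sinh s-\sqrt{(r+\cosh s)^2+(x^3)^2+\dots+(x^n)^2}.
\end{align*}
Letting $s\to\infty$, we see that the horizon in this region is $\{x^0=-r\}$. Its generators move radially towards the edge, and they halve the area between the slices $\{x^0=-2\}$ and $\{x^0=-1\}$. So the area law fails.

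\end{document}
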